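# A Horizon-Free Reduction of Imitation Learning to No-Regret Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned by imitation determines the states on which it is later evaluated. DAgger (Ross et al., 2011) handles this feedback by no-regret learning. Given a strongly convex surrogate of the 0-1 loss, it comes within $uT\epsilon+O(1)$ of the expert's cost, where $T$ is the horizon, $u$ the cost of recovering from a mistake, and $\epsilon$ the best surrogate loss in hindsight. This takes $\tilde O(uT)$ iterations with unlimited data, or $O(u^2T^2\log(1/\delta))$ with sampled trajectories. We show that neither count needs to depend on $T$ or $u$ once the iterations are weighted. With $K$ actions and a loss of condition parameter $\kappa$, $O(K\kappa\log(K\kappa/\delta))$ iterations with one expert label each yield a stationary policy within $uT\epsilon$ of the expert, with no additive term. The policy randomizes only where nearby members of the class disagree. A deterministic member of the class attains any fixed factor $1+\nu$, also at a horizon-free rate. For merely convex losses, any no-regret learner removes the additive term as soon as its average regret falls below $1/(2K)$. Lower bounds show that our sample complexity for strongly convex losses is optimal up to logarithms.

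## 1 INTRODUCTION

Many controllers and sequence predictors are trained to copy an expert. The difficulty is that a wrong action changes the inputs that follow. A classifier with error $\epsilon$ on the expert's states can therefore incur an extra cost of order $T^2\epsilon$ over $T$ steps (Ross and Bagnell, 2010).

DAgger (Ross et al., 2011) addresses this by repeatedly running the learner and asking the expert to label the states it reaches. Its extra cost is at most $uT(\epsilon_N+\gamma_N)$, where $\epsilon_N$ is the best surrogate loss in hindsight and $\gamma_N$ is the average regret of an online learner after $N$ iterations. Because the regret is multiplied by $uT$, longer tasks need more iterations and more labels. Later work has improved the rate under further assumptions, but the bounds on the amount of training still grow with the horizon.

We give a reduction whose number of iterations is independent of the horizon. For strongly convex losses, so is its total number of expert labels. It needs no realizability, margin condition or regularity of the dynamics, and its bounds do not involve the dimension.

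The starting point is a property of every Lipschitz upper bound on the 0-1 loss. For each ball of parameters of a certain constant radius, there is one policy whose mistake probability is, in every state, at most the surrogate loss of every member of the ball. The learner thus has to locate a competitor only to constant precision. The remaining work is to do so while the state distribution, and with it the best competitor, keeps responding to the learner.

Our improvement concerns the learner's mistakes and task cost. Ross et al. (2011) reach those quantities through a bound on the learner's own surrogate loss. We prove that this intermediate bound requires $\Omega(T)$ iterations for methods that execute the expert or members of the class, and our analysis bypasses it.

Section 2 fixes notation and reviews earlier guarantees. Section 3 presents the method and the results, Section 4 proves them, and Section 5 gives lower bounds.

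## 2 PRELIMINARIES

A task has horizon $T$, $K\ge2$ actions, unknown dynamics and a deterministic expert $\pi^*$. For a policy $\pi$, let $d_\pi$ be its state distribution averaged over the $T$ steps and $J(\pi)$ its expected total cost. Let $\mathrm{err}(s,\pi)$ be the probability that $\pi$ disagrees with $\pi^*$ in state $s$, and let $L(\pi)=\mathbb E_{s\sim d_\pi}[\mathrm{err}(s,\pi)]$. One labeled sample from $d_\pi$ costs one rollout, stopped at a uniformly random time, and one expert query.

The class $\Pi=\{\pi_\theta:\theta\in\Theta\}$ consists of stationary deterministic policies. Here $\Theta$ is a compact convex subset of a Euclidean space and has diameter $D$. Querying the expert at $s$ reveals a surrogate loss $\ell(s,\cdot)$. We assume that for every $s$:

- $\ell(s,\theta)\ge \mathrm{err}(s,\pi_\theta)$ for all $\theta\in\Theta$;
- $\ell(s,\cdot)$ is $G$-Lipschitz and $\alpha$-strongly convex on $\Theta$, where $\alpha=0$ means convex.

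For $\alpha>0$ these are the conditions behind DAgger's cost guarantee, where the Lipschitz condition enters through the regret bound for Follow-The-Leader. In that case we write $\kappa=G^2/\alpha$ and use the standard fact that $D\le 2G/\alpha$. All selections below are assumed measurable.

The benchmark for a policy $\pi$ is the best surrogate loss on the states it visits:
$$\epsilon(\pi)=\min_{v\in\Theta}\mathbb E_{s\sim d_\pi}[\ell(s,v)].$$
Given policies $\pi_1,\dots,\pi_N$ and a probability vector $w$, the *mixture* $\pi_w$ draws $i\sim w$ once and runs $\pi_i$ for the whole episode. Hence
$$L(\pi_w)=\sum_i w_iL(\pi_i),\qquad \epsilon(\pi_w)=\min_{v\in\Theta}\sum_i w_i\,\mathbb E_{s\sim d_{\pi_i}}[\ell(s,v)].$$
With uniform weights, $\epsilon(\pi_w)$ is DAgger's $\epsilon_N$. Like Cheng et al. (2019), we allow other weights. The error reduction assumption of Ross et al. (2011) says that every state distribution admits a member of $\Pi$ with loss at most $\epsilon$. It gives $\epsilon(\pi_w)\le\epsilon$ whatever the weights.

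### 2.1 The No-Regret Reduction

Mistakes are converted into cost by the following result.

**Theorem 2.1** (Ross et al., 2011, Theorem 2.2). *Suppose that at every time and state reached by $\pi$, taking any action and then following $\pi^*$ costs at most $u$ more in expectation than following $\pi^*$ at once. Then $J(\pi)\le J(\pi^*)+uT\,L(\pi)$.*

We take $u$ to be such a constant for all policies under discussion. For strongly convex losses and unlimited samples, $\tilde O(T)$ iterations of DAgger produce a policy whose own surrogate loss is at most $\epsilon_N+O(1/T)$ (their Theorem 3.1). After $\tilde O(uT)$ iterations, one of its policies satisfies
$$J(\hat\pi)\le J(\pi^*)+uT\epsilon_N+O(1) \tag{1}$$
(their Theorem 3.2). With finite samples they prove (1) using $O(u^2T^2\log(1/\delta))$ trajectories, with the training loss in place of $\epsilon_N$ (their Theorem 3.4). They suggest that the technique of Kakade and Tewari (2009) makes this count nearly linear in $T$. Our benchmarks are true losses throughout.

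### 2.2 Faster Rates

Convergence improves when the state distribution reacts weakly to the policy (Cheng and Boots, 2018; Lee et al., 2018) or when a predictive model is available (Cheng et al., 2019). For smooth nonnegative losses, Yan et al. (2021) obtain an excess loss of $\tilde O(1/N+\sqrt{\epsilon/N})$. In the related setting of performative prediction, Farina and Perdomo (2026a) analyze no-regret mixtures. They also reduce the number of deployed models, with bounds that depend on the dimension and the accuracy (Farina and Perdomo, 2026b).

Another line of work treats finite classes. Li and Zhang (2022) reach excess $\tau$ per step with $O(1/\tau)$ rounds and $O(1/\tau^2)$ labels. They compete with the best 0-1 loss, which is a stronger benchmark than ours. When $\pi^*\in\Pi$, an $O(1)$ cost gap is attainable with $O(T\log|\Pi|)$ demonstrations (Foster et al., 2024) or $O(uT\log|\Pi|)$ interactive labels (Li and Zhang, 2025).

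### 2.3 Surrogate Gaps

The closest idea to ours comes from online classification. Van der Hoeven (2020) showed that randomizing on uncertain examples can keep the total number of mistakes within a constant of the best total surrogate loss. This was extended to a family of "regular" surrogates (van der Hoeven et al., 2021) and to Fenchel–Young losses (Sakaue et al., 2024). Inserted into DAgger, these results give excess $O(1/N)$ for those losses, and hence (1) after $O(uT)$ iterations. We use the same kind of randomization, but for every Lipschitz convex surrogate, and obtain zero excess after boundedly many iterations.

In i.i.d. learning, classification error can converge exponentially fast under margin conditions on the distribution (Audibert and Tsybakov, 2007; Pillaud-Vivien et al., 2018). We make no such assumption.

## 3 NEIGHBORHOOD DECODING

A *decoder* turns a parameter $\theta$ into the stationary policy $\sigma_\theta$ that is actually executed. We use two decoders. Each comes with a number $k$, a radius $r=1/(kG)$ and a factor $c$.

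- **Randomized decoder** ($k=2K$, $c=1$). In state $s$, play an action drawn uniformly from the set $\{\pi_v(s):v\in\Theta,\ \|v-\theta\|\le r\}$.
- **Deterministic decoder** ($k=1+1/\nu$, $c=1+\nu$, for any $\nu>0$). Play $\pi_\theta(s)$. This decoder allows any number of actions.

The randomized decoder agrees with $\pi_\theta$ wherever the neighbors of $\theta$ are unanimous. Section 4.1 gives a variant that needs just one loss evaluation per step.

We call a mixture $\pi_w$ of decoded policies **certified** if $L(\pi_w)\le c\,\epsilon(\pi_w)$. In that case Theorem 2.1 gives
$$J(\hat\pi)\le J(\pi^*)+c\,uT\,\epsilon(\pi_w), \tag{2}$$
both for $\hat\pi=\pi_w$ and for the component of $\pi_w$ with the smallest $L$. That component is a single stationary policy.

The basic algorithm alternates between running the decoded policy and making an implicit online update (Kulis and Bartlett, 2010) with a constant step size.

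> **Algorithm 3.1.** Choose any $\theta_1\in\Theta$ and set $\eta=r/G$. For $i=1,\dots,N$:
>
> 1. Run $\sigma_{\theta_i}$ and have the expert label one state drawn from $d_{\sigma_{\theta_i}}$, or any fixed number of such states or of whole trajectories.
> 2. Let $\hat\ell_i$ be the average of $\ell(s,\cdot)$ over these states.
> 3. Set $\theta_{i+1}=\arg\min_{v\in\Theta}\ \hat\ell_i(v)+\|v-\theta_i\|^2/(2\eta)$.

Our main result holds for either decoder.

**Theorem 3.1.** *Let $\alpha>0$ and run Algorithm 3.1 for $N\ge1$ iterations.*

*(i) If $N\ge 1+(2k\kappa+1)\ln(8k^2\kappa^2/\delta)$, then with probability at least $1-\delta$ some mixture of $\sigma_{\theta_1},\dots,\sigma_{\theta_N}$ is certified. In particular, one of these policies satisfies (2).*

*(ii) Let $q=1-1/(2k\kappa+1)$. For the fixed weights $w_i\propto q^{-i}$,*
$$\mathbb E\big[L(\pi_w)-c\,\epsilon(\pi_w)\big]\le c\,kG^2D^2q^{N-1}.$$

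With the randomized decoder, part (i) gives the bound (1) without its additive term, from $O(K\kappa\log(K\kappa/\delta))$ labels in total.

With the deterministic decoder the policies belong to $\Pi$, as in DAgger, and $\tilde O(\kappa(1+1/\nu))$ iterations give the factor $1+\nu$. If the error reduction assumption holds with a known $\epsilon>0$, we can take $\nu=1/(uT\epsilon)$. This gives a cost gap of at most $uT\epsilon+1$ after $\tilde O(\kappa(1+uT\epsilon))$ iterations, in place of $\tilde O(\kappa uT)$.

The number of iterations stays horizon-free without strong convexity, and with any online learner.

**Theorem 3.2.** *Let $\alpha\ge0$, and let the Lipschitz condition and the decoder refer to an arbitrary norm. Suppose a deterministic online learner on $\Theta$ has average regret at most $\gamma_N$ on every sequence of $N$ linear losses of dual norm at most $G$. If $\gamma_N<1/k$, then in the infinite sample case the reduction of Section 4.2 returns a certified mixture within $N$ iterations.*

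Online gradient descent has $\gamma_N=GD/\sqrt N$ in the Euclidean norm (Zinkevich, 2003), so any $N>(kGD)^2$ suffices. The original reduction needs $\gamma_N=O(1/(uT))$, which for the same learner means order $(uTGD)^2$ iterations.

**Finite Sample Results.** Theorem 3.1(i), like DAgger's theorems, asserts that a good policy exists in the sequence. Finding it by validation could bring back a dependence on $T$. The next two results compute the mixture from the training data. Let $\delta\le 1/2$.

**Theorem 3.3.** *Let $\alpha>0$. There is an algorithm that uses $\tilde O(k\kappa\log(1/\delta))$ rollouts, with one label each, and returns a mixture that is certified with probability at least $1-\delta$. The notation $\tilde O$ hides only logarithms of $k\kappa$.*

**Theorem 3.4.** *Let $\alpha\ge0$ and $\tau>0$. There is an algorithm that, for some $\Lambda=O\big(\log(\log(3+kGD)/\delta)\big)$,*

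- *executes $O(k^2G^2D^2\Lambda)$ distinct policies,*
- *uses $O(1+kG^2D^2\Lambda/\tau)$ rollouts with one label each, and*
- *returns the mixture $\hat\pi$ that is uniform over its rollouts.*

*With probability at least $1-\delta$, $L(\hat\pi)\le c\,(\epsilon(\hat\pi)+\tau)$.*

With the randomized decoder and $\tau=1/(uT)$, Theorem 3.4 gives (1) with uniform weights and without strong convexity. The number of labels is linear in $uT$, and the number of policy changes is independent of $uT$.

## 4 THEORETICAL ANALYSIS

The analysis compares the surrogate loss of a competitor $v$ directly with the mistakes of the decoded policy. Define
$$f_\theta(s,v)=\ell(s,v)-\mathrm{err}(s,\sigma_\theta)/c,\qquad F_\theta(v)=\mathbb E_{s\sim d_{\sigma_\theta}}[f_\theta(s,v)],$$
and write $F_i=F_{\theta_i}$. These functions are $G$-Lipschitz and $\alpha$-strongly convex in $v$, and
$$\min_{v\in\Theta}\sum_iw_iF_i(v)=\epsilon(\pi_w)-L(\pi_w)/c. \tag{3}$$
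A mixture is therefore certified exactly when $\sum_i w_iF_i\ge0$ on $\Theta$.

### 4.1 Decoder Guarantees

**Lemma 4.1.** *For both decoders, $f_\theta(s,v)\ge0$ for all $s$ and all $v\in\Theta$ with $\|v-\theta\|\le r$.*

*Proof.* For the randomized decoder, let $A$ be the set of actions it draws from. If $A=\{\pi^*(s)\}$, it makes no mistake. If $\pi^*(s)\notin A$, then $\pi_v$ errs, so $\ell(s,v)\ge1$. Otherwise its mistake probability is $1-1/|A|\le1-1/K$, and some $v'$ within distance $r$ of $\theta$ errs. Then
$$\ell(s,v)\ge\ell(s,v')-2Gr\ge1-1/K.$$

For the deterministic decoder there is nothing to prove unless $\pi_\theta$ errs. In that case $\ell(s,v)\ge\ell(s,\theta)-Gr\ge1-1/k=1/c$. ∎

This lemma is the only property of the decoder that we use, which allows a cheaper variant. Suppose $\ell(s,\theta)=\ell(s,\pi^*(s),\theta)$, where each $\ell(s,a,\cdot)$ is a known $G$-Lipschitz upper bound on $I(\pi_\theta(s)\ne a)$. Play $\pi_\theta(s)$ if $\ell(s,\pi_\theta(s),\theta)<1-\frac1{2K}$, and play a uniform action otherwise.

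In the first case every $v$ in the ball has $\ell(s,\pi_\theta(s),v)<1$, so $\pi_v(s)=\pi_\theta(s)$. In the second case $\ell(s,a,\theta)\ge1-\frac1{2K}$ for all $a$, so $\ell(s,v)\ge1-\frac1K$ on the ball. The lemma thus holds again with $k=2K$ and $c=1$.

**Lemma 4.2.** *If no $v\in\Theta$ satisfies $F_i(v)<0$ for all $i\le N$, then some mixture of $\sigma_{\theta_1},\dots,\sigma_{\theta_N}$ is certified.*

*Proof.* The function $\sum_iw_iF_i(v)$ is continuous, linear in $w$ and convex in $v$, on compact convex domains. By the minimax theorem,
$$\max_w\min_v\sum_iw_iF_i(v)=\min_v\max_iF_i(v)\ge0.\qquad∎$$

### 4.2 Guarantees for No-Regret Algorithms

The competitors that beat the current policy form a convex set at distance at least $r$ from the current parameter. This permits a margin argument like the one for the Perceptron (Novikoff, 1962), even though the data need not be separable.

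*Proof of Theorem 3.2.* At iteration $i$, obtain $\theta_i$ from the learner and run $\sigma_{\theta_i}$. With infinite samples this reveals $F_i$. Let $S_i=\{v\in\Theta:F_i(v)<0\}$. If $S_i$ is empty, return $\sigma_{\theta_i}$, which is certified.

Otherwise $S_i$ is convex and, by Lemma 4.1, disjoint from the ball of radius $r$ around $\theta_i$ in the ambient space. Separating the two sets gives $h_i$ of dual norm one such that
$$\langle h_i,\theta_i-v\rangle\ge r\qquad\text{for all }v\in S_i.$$
Give the learner the linear loss $G\langle h_i,\cdot\rangle$.

If some $v$ belonged to all of $S_1,\dots,S_N$, the average regret against $v$ would be at least $Gr=1/k>\gamma_N$. So Lemma 4.2 applies, and we return the weights that maximize (3). ∎

### 4.3 Strongly Convex Losses

With sampled losses, the best competitor depends on the whole run. We therefore need a recursion whose noise term is the same for all competitors. We obtain one from an auxiliary sequence driven by the opposite of the noise, adapting a device of Nemirovski et al. (2009).

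Let $\mathbb E_i$ denote expectation given everything before the data of iteration $i$. Put $\mu=\alpha\eta=1/(k\kappa)$, so that $q=2/(2+\mu)$.

**Lemma 4.3.** *For Algorithm 3.1 there are points $\psi_i$, determined before the data of iteration $i$, and scalars $Z_i$ with $\mathbb E_iZ_i=0$, such that the following holds. We have $\psi_1=\theta_1$, and $\Phi_i(v)=\|\theta_i-v\|^2+\|\psi_i-v\|^2$ satisfies*
$$\Phi_{i+1}(v)\le q\big(\Phi_i(v)+2\eta F_i(v)\big)+Z_i\qquad\text{for all }v\in\Theta. \tag{4}$$

*Proof.* Let $\hat f$ be the average of $f_{\theta_i}(s,\cdot)$ over the labeled states. It differs from $\hat\ell_i$ by a constant, and $\mathbb E_i\hat f=F_i$. Write $z=\theta_{i+1}$. The objective in step 3 is $(\alpha+1/\eta)$-strongly convex, so for all $v\in\Theta$,
$$2\eta\hat f(z)+\|z-\theta_i\|^2+(1+\mu)\|z-v\|^2\le2\eta\hat f(v)+\|\theta_i-v\|^2. \tag{5}$$
Taking $v=\theta_i$ and using the Lipschitz condition gives $\|z-\theta_i\|\le\eta G=r$. Hence $\hat f(z)\ge0$ by Lemma 4.1.

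Let $\bar z=\mathbb E_iz$, $\xi=z-\bar z$ and $V=\mathbb E_i\|\xi\|^2$. Dropping $\hat f(z)$ from (5) and taking expectations yields
$$(1+\mu)\|\bar z-v\|^2+(2+\mu)V\le\|\theta_i-v\|^2+2\eta F_i(v). \tag{6}$$
Define
$$\bar\psi=q\psi_i+(1-q)\bar z,\qquad \psi_{i+1}=\bar\psi-\xi,\qquad Z_i=2(\|\xi\|^2-V)+2\langle\xi,\bar z-\bar\psi\rangle.$$
When we expand $\Phi_{i+1}(v)$, the inner products of $\xi$ with $v$ cancel. By convexity of the squared norm,
$$\begin{aligned}\Phi_{i+1}(v)&=\|\bar z-v\|^2+\|\bar\psi-v\|^2+2V+Z_i\\&\le(2-q)\|\bar z-v\|^2+2V+q\|\psi_i-v\|^2+Z_i.\end{aligned}$$
Since $2-q=q(1+\mu)$ and $2=q(2+\mu)$, inequality (6) gives (4). ∎

*Proof of Theorem 3.1.* (i) Let $C_i=\{v\in\Theta:F_j(v)<0\text{ for all }j\le i\}$. These sets decrease, and $C_i$ is determined by $\theta_1,\dots,\theta_i$. Let $\Psi_i=\sup_{v\in C_i}\Phi_i(v)$, with $\Psi_i=0$ if $C_i$ is empty. By (4),
$$\Psi_{i+1}\le q\Psi_i+Z_i\,I(C_i\ne\emptyset).$$
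The last term has conditional mean zero, so $\mathbb E\Psi_N\le2D^2q^{N-1}$.

By Lemma 4.1, every $v\in C_N$ has $\|\theta_N-v\|>r$. Markov's inequality and $D/r\le2k\kappa$ now give
$$\Pr(C_N\ne\emptyset)\le\Pr(\Psi_N>r^2)\le8k^2\kappa^2e^{-(N-1)/(2k\kappa+1)}\le\delta.$$
When $C_N$ is empty, Lemma 4.2 applies.

(ii) Unroll (4) and use $\Phi_{N+1}\ge0$. For every $v$,
$$-2\eta\sum_{i=1}^Nq^{N+1-i}F_i(v)\le2D^2q^N+\sum_{i=1}^Nq^{N-i}Z_i.$$
The right side is free of $v$, so we may maximize over $v$ and then take expectations. Divide by $2\eta\sum_iq^{N+1-i}\ge2\eta q$, and use (3) and $1/\eta=kG^2$. ∎

### 4.4 Choosing the Mixture from Finite Samples

If $D\le r$, Lemma 4.1 shows that every $\sigma_\theta$ is already certified. We therefore assume $D>r$. The first lemma gives a lower bound on $f_\theta$ whose intercept is proportional to its slope. The intercept will pay for the sampling noise.

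**Lemma 4.4.** *For every $s$, $\theta\in\Theta$ and $\rho\in(0,r]$, one can compute from $\ell(s,\cdot)$ a vector $g=g(s,\theta,\rho)$ with $\|g\|\le G$ such that, for all $v\in\Theta$,*
$$f_\theta(s,v)\ge\langle g,v-\theta\rangle+\rho\|g\|+\tfrac\alpha2(\|v-\theta\|-\rho)_+^2.$$

*Proof.* Let $z$ minimize $\ell(s,v)$ over $v\in\Theta$ subject to $\|v-\theta\|\le\rho$. The point $\theta$ is strictly feasible, so there is a multiplier $\lambda\ge0$ such that $z$ minimizes $\ell(s,v)+\lambda\|v-\theta\|$ over $\Theta$, and either $\lambda=0$ or $\|z-\theta\|=\rho$.

Set $g=\lambda(\theta-z)/\rho$. Then $\|g\|=\lambda$ and $\langle g,\theta-z\rangle=\rho\|g\|$. If $\lambda>0$, comparing $z$ with $\theta$ gives $\lambda\rho\le\ell(s,\theta)-\ell(s,z)\le G\rho$. Hence $\|g\|\le G$.

The penalty $\lambda\|\cdot-\theta\|$ is differentiable at $z$ with gradient $-g$. First-order optimality and strong convexity therefore give
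$$f_\theta(s,v)\ge f_\theta(s,z)+\langle g,v-z\rangle+\tfrac\alpha2\|v-z\|^2.$$
Finally, $f_\theta(s,z)\ge0$ by Lemma 4.1, and $\|v-z\|\ge(\|v-\theta\|-\rho)_+$. ∎

We also need a vector form of Freedman's inequality. The argument is due to Pinelis (1994).

**Lemma 4.5.** *Let $\xi_j$ be martingale differences in a Euclidean space, and let $\lambda>0$ satisfy $\lambda\|\xi_j\|\le1$. With probability at least $1-2e^{-\Lambda}$, for all $b$,*
$$\Big\|\sum_{j\le b}\xi_j\Big\|\le\lambda\sum_{j\le b}\mathbb E_j\|\xi_j\|^2+\Lambda/\lambda.$$

*Proof.* The function $\phi(x)=\cosh\|x\|$ has Hessian at most $\phi(x)$ times the identity, and $\phi(x+\zeta)\le\phi(x)e^{\|\zeta\|}$. For a centered $\zeta$ with $\|\zeta\|\le1$, Taylor's formula gives
$$\mathbb E\phi(x+\zeta)\le\phi(x)\big(1+(e-2)\mathbb E\|\zeta\|^2\big).$$
Thus $\phi(\lambda\sum_{j\le b}\xi_j)\exp(-\lambda^2\sum_{j\le b}\mathbb E_j\|\xi_j\|^2)$ is a nonnegative supermartingale starting at one. It reaches $e^\Lambda/2$ with probability at most $2e^{-\Lambda}$. Now use $\cosh y\ge e^y/2$. ∎

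Both algorithms are built from the following routine. It takes a start $x\in\Theta$, a radius $\rho\le r$, a length $n$ and a confidence parameter $\Lambda\ge1$. Put
$$B=32\Lambda/\rho,\qquad S=1+\lceil\log_2(D/\rho)\rceil.$$

> **Algorithm 4.1 (one pass).** Set $\theta_1=x$. For $j=1,\dots,n$:
>
> 1. Draw one labeled state $s_j\sim d_{\sigma_{\theta_j}}$ and compute $g_j=g(s_j,\theta_j,\rho)$.
> 2. With probability $\|g_j\|/G$ set $h_j=g_j/\|g_j\|$. Otherwise set $h_j=0$.
> 3. Let $\theta_{j+1}$ be the projection of $\theta_j-h_j/(8B)$ onto $\Theta$.

Let $m_b=\sum_{j\le b}\|h_j\|$ count the updates, and let $X=\max_{j\le n+1}\|\theta_j-x\|$.

**Lemma 4.6.** *With probability at least $1-(4S+2)e^{-\Lambda}$, for all $0\le b\le n$ and all $v\in\Theta$,*
$$\begin{aligned}\frac1G\sum_{j\le b}F_j(v)\ge{}&\frac{\rho m_b}4+B\big(4\|\theta_{b+1}-v\|^2-5\|v-x\|^2-X^2-\rho^2\big)\\&+\frac\alpha{2G}\sum_{j\le b}(\|v-\theta_j\|-\rho)_+^2.\end{aligned} \tag{7}$$

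*Proof.* Let $p_j=\mathbb E_j\|h_j\|$, $P_b=\sum_{j\le b}p_j$ and $\xi_j=\mathbb E_jh_j-h_j$. Then $\|\xi_j\|\le2$ and $\mathbb E_j\|\xi_j\|^2\le p_j$. Since $\mathbb E_jh_j=\mathbb E_jg_j/G$ and $p_j=\mathbb E_j\|g_j\|/G$, averaging Lemma 4.4 gives
$$\frac{F_j(v)}G\ge\langle h_j,v-\theta_j\rangle+\langle\xi_j,v-\theta_j\rangle+\rho p_j+\frac\alpha{2G}(\|v-\theta_j\|-\rho)_+^2. \tag{8}$$

*The update term.* Projection does not increase the distance to $v$. Expanding squares and telescoping gives
$$\sum_{j\le b}\langle h_j,v-\theta_j\rangle\ge4B\big(\|\theta_{b+1}-v\|^2-\|v-x\|^2\big)-\frac{m_b}{16B}. \tag{9}$$

*The noise term.* For each scale $R\in\{\rho,2\rho,\dots,2^{S-1}\rho\}$, apply Lemma 4.5 with $\lambda=\rho/(8R)$ to two sequences: the vectors $\xi_j$, and the scalars $\langle\xi_j,x-\theta_j\rangle I(\|\theta_j-x\|\le R)/R$. For either sequence, $R$ times the norm of the $b$-th partial sum is at most $\rho P_b/8+8\Lambda R^2/\rho$.

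Split $v-\theta_j=(v-x)+(x-\theta_j)$. For the first part use the smallest scale that is at least $\|v-x\|$, and for the second the smallest that is at least $X$. The smallest scale $R\ge y$ satisfies $R^2\le\rho^2+4y^2$ for every $y\in[0,D]$. Hence
$$\sum_{j\le b}\langle\xi_j,v-\theta_j\rangle\ge-\frac{\rho P_b}4-B\Big(\|v-x\|^2+X^2+\frac{\rho^2}2\Big). \tag{10}$$

*The number of updates.* Lemma 4.5 with $\lambda=1$, applied to $\|h_j\|-p_j$, gives $m_b\le2P_b+\Lambda$. Since $1/(16B)\le\rho/8$,
$$\frac{3\rho P_b}4-\frac{m_b}{16B}\ge\frac{\rho m_b}4-\frac{3\rho\Lambda}8\ge\frac{\rho m_b}4-\frac{B\rho^2}2. \tag{11}$$

Sum (8) over $j\le b$ and insert (9), (10) and (11). We used Lemma 4.5 a total of $2S+1$ times, which gives the stated probability. ∎

*Proof of Theorem 3.4.* Run one pass from any start, with $\rho=r$, $\Lambda=\ln((4S+2)/\delta)$ and $n=\lceil7BGD^2/\tau\rceil$. Stop at the first $b$ with $m_b\ge28BD^2/r$, or at $b=n$ if there is none. Return the uniform mixture of $\sigma_{\theta_1},\dots,\sigma_{\theta_b}$.

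Inequality (7) holds for all prefixes of the full pass, so it applies at the stopping time. Since $\|v-x\|$, $X$ and $r$ are at most $D$, it gives
$$\frac1G\sum_{j\le b}F_j(v)\ge\frac{rm_b}4-7BD^2.$$
If we stopped early, the right side is nonnegative. Otherwise $\frac1n\sum_jF_j(v)\ge-\tau$. In both cases (3) gives the claim.

The policy changes only when $h_j\ne0$, so at most $\lceil896\Lambda k^2G^2D^2\rceil$ distinct policies are run. The number of labels is at most $n=\lceil224\Lambda kG^2D^2/\tau\rceil$. ∎

*Proof of Theorem 3.3.* We restart in epochs, as is common for strongly convex problems (Hazan and Kale, 2014), and finish with a test. Set
$$\rho=\frac r6,\qquad E=\Big\lceil2\log_2\frac D\rho\Big\rceil,\qquad\Lambda=\ln\frac{E(4S+2)+2}\delta,\qquad n=\Big\lceil\frac{112BG}\alpha\Big\rceil.$$
Choose any $x_1\in\Theta$. Epoch $i=1,\dots,E$ is a pass of length $n$ started at $x_i$, and $x_{i+1}$ is the average of its iterates $\theta_1,\dots,\theta_n$. Assume that (7) holds in every epoch.

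*One epoch.* Choose $b^*\in\{0,\dots,n\}$ with $\|\theta_{b^*+1}-x_i\|=X$, and define
$$H_i(v)=\frac1{14BG}\Big(\sum_{j\le b^*}F_j(v)+\sum_{j\le n}F_j(v)\Big).$$
Counting this prefix twice will cancel the term $X^2$. Indeed $4\|\theta_{b^*+1}-v\|^2\ge2X^2-4\|v-x_i\|^2$, so (7) at $b^*$ gives
$$\frac1G\sum_{j\le b^*}F_j(v)\ge B\big(X^2-9\|v-x_i\|^2-\rho^2\big).$$
At $b=n$ we use $\alpha n/(2G)\ge56B$, the bound $(y-\rho)_+^2\ge y^2/2-\rho^2$ and Jensen's inequality. This gives
$$\frac1G\sum_{j\le n}F_j(v)\ge B\big(28\|v-x_{i+1}\|^2-5\|v-x_i\|^2-X^2-57\rho^2\big).$$
Adding the two inequalities,
$$H_i(v)\ge2\|v-x_{i+1}\|^2-\|v-x_i\|^2-5\rho^2.$$

*All epochs.* Let $H=\sum_{i=1}^E2^{i-E-1}H_i$. This is a combination of the functions $F_\theta$ of the executed policies, with known positive coefficients. Write $x=x_{E+1}$ and $y=\|v-x\|$. The sum telescopes, and $2^{-E}D^2\le\rho^2$, so
$$H(v)\ge y^2-6\rho^2\qquad\text{for all }v\in\Theta. \tag{12}$$
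It remains to handle competitors close to $x$.

*The final test.* Let $p=\mathbb E_{s\sim d_{\sigma_x}}\|g(s,x,3\rho)\|/G$ and $p_0=3\alpha\rho/(2G)$. By Lemma 4.4 and the Cauchy–Schwarz inequality,
$$F_x(v)/G\ge p(3\rho-y)+\frac\alpha{2G}(y-3\rho)_+^2. \tag{13}$$
Estimate $p$ by its empirical mean $\hat p$ on $n$ fresh labeled states. Note that $n\ge32\Lambda/p_0$. Lemma 4.5 with $\lambda=1/4$ shows that, with probability at least $1-2e^{-\Lambda}$,
$$|\hat p-p|\le p/4+4\Lambda/n\le p/4+p_0/8.$$

If $\hat p\le p_0/2$, return $\sigma_x$ alone. In this case $p\le p_0$, so (13) is nonnegative for $y\ge6\rho=r$. For $y\le r$, Lemma 4.1 gives $F_x(v)\ge0$. Hence $\sigma_x$ is certified.

If $\hat p>p_0/2$, then $|\hat p-p|\le(p+\hat p)/4$, so $\beta=5p/\hat p$ lies in $[3,9]$. By (12) and (13),
$$H(v)+\frac{5\rho}{G\hat p}F_x(v)\ge y^2-6\rho^2+\beta\rho(3\rho-y)\ge\Big(3\beta-\frac{\beta^2}4-6\Big)\rho^2>0.$$
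Normalize the coefficients on the left to sum to one and return the corresponding mixture. It is certified by (3).

The total failure probability is at most $(E(4S+2)+2)e^{-\Lambda}=\delta$. The algorithm uses $(E+1)\lceil21504\Lambda k\kappa\rceil$ labels. Since $D/\rho\le12k\kappa$, both $E$ and $S$ are $O(\log(3+k\kappa))$. ∎

## 5 LOWER BOUNDS

In both constructions the task cost is the 0-1 loss with respect to the expert. Thus $u=1$ and $J(\pi)-J(\pi^*)=T\,L(\pi)$.

### 5.1 Number of Trajectories

The first bound shows that Theorem 3.3 with the randomized decoder is optimal up to logarithms of $K\kappa$. This remains true if whole trajectories are labeled and, for large $T$, if an excess of $O(1/T)$ is allowed. The proof uses the classical rare-point argument (Blumer et al., 1989).

**Theorem 5.1.** *Let $K\ge2$, $\kappa\ge16$ and $T\ge1$. Suppose an algorithm uses at most $n$ labeled trajectories and, on every task with these parameters, returns a policy of any kind with $L(\hat\pi)\le\epsilon(\hat\pi)+4/(K^2\kappa)$ with probability at least $1-\delta$. Then*
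$$n\ge\frac{K\kappa}{16}\log_4\frac1{5\delta}.$$

*Proof.* Let $\alpha=4/\kappa$ and $p=4\alpha/K\le1/2$, and let $\Theta$ be the unit ball of $\mathbb R^K$. An episode starts in $s_1$ with probability $p$ and in $s_0$ otherwise. The state never changes.

In $s_0$ all members of $\Pi$ agree with the expert, and $\ell(s_0,\theta)=\frac\alpha2\|\theta\|^2$. In $s_1$ the expert's action $y$ is drawn uniformly in advance, $\pi_\theta(s_1)=\arg\max_a\theta_a$, and
$$\ell(s_1,\theta)=\big(1+\max_{a\ne y}\theta_a-\theta_y\big)_++\tfrac\alpha2\|\theta\|^2.$$
The assumptions hold with $G=2$. Let $e_y$ be the $y$-th coordinate vector. The competitor $\frac2Ke_y$ shows that, for every $\hat\pi$,
$$\epsilon(\hat\pi)\le p\Big(1-\frac2K\Big)+\frac{2\alpha}{K^2}=p\Big(1-\frac3{2K}\Big).$$

Let $b_a$ be the time-averaged probability that $\hat\pi$ plays $a$ in $s_1$, so that $L(\hat\pi)=p(1-b_y)$. The allowed excess equals $p/(4K)$, so success requires $b_y\ge5/(4K)$. At most $4K/5$ actions can satisfy this.

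With probability at least $(1-p)^n\ge4^{-pn}$, the state $s_1$ is never seen in training. On that event $\hat\pi$ is independent of $y$. Hence $\delta\ge4^{-pn}/5$, and $p=16/(K\kappa)$ gives the claim. ∎

The same task with $\alpha=0$ and $p=4\tau\le1/2$ has $\epsilon(\hat\pi)=0$, witnessed by $e_y$. Excess $\tau$ then requires $b_y\ge3/4$, which gives $n\ge\frac1{4\tau}\log_4\frac1{2\delta}$. The factor $1/\tau$ in the label count of Theorem 3.4 is therefore necessary.

### 5.2 Methods That Stay in the Class

The second bound applies to algorithms that, in each iteration, execute either $\pi^*$ or one member of $\Pi$, and that finally return a member of $\Pi$. They may observe the exact state distribution of each iteration and the losses on its support. Parameter-free DAgger is such an algorithm.

**Theorem 5.2.** *Fix such an algorithm with $N$ iterations, where $N+1\ge\kappa/16$, and put $\Delta=\kappa/(64(N+1))$. There is a task with two actions and parameter $\kappa$ on which, with probability at least $1/2$, the following hold for every executed or returned $\pi_\theta$ and every mixture $\pi_w$ of the executed policies:*

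*(a) if $T\ge8(N+1)$, then $\mathbb E_{s\sim d_{\pi_\theta}}[\ell(s,\theta)]\ge\epsilon(\pi_w)+\Delta$;*

*(b) if $T\ge512(N+1)^2/\kappa$, then $L(\pi_\theta)\ge\epsilon(\pi_w)+\Delta\ge(1+\Delta)\,\epsilon(\pi_w)$.*

*Proof.* Let $n=4(N+1)$, $\alpha=4/\kappa$ and $t=1/(\alpha n)=4\Delta\le1$. Let $\Theta$ be the ball of radius $1/\alpha$ in $\mathbb R^n$. The states are $0,1,\dots,n$ and an absorbing state $\bot$, and the actions are $\pm1$.

- Episodes start at $0$. There the expert plays $+1$, which leads to $\bot$. Every member of $\Pi$ plays $-1$, which leads to state $1$.
- At $j\in\{1,\dots,n\}$ the expert's action is $y_j$, and $\pi_\theta(j)=\operatorname{sign}\theta_j$, with $\operatorname{sign}0=+1$. The correct action leads to $j+1$, or to $\bot$ if $j=n$. The wrong action stays at $j$.
- At $\bot$ all members of $\Pi$ agree with the expert.

The loss is $\frac\alpha2\|\theta\|^2$ plus a term equal to $1$ at state $0$, to $(1-y_j\theta_j)_+$ at state $j$, and to $0$ at $\bot$. The assumptions hold with $G=2$.

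Draw the signs $y_j$ independently and uniformly. Running the expert reveals none of them. Running $\pi_\theta$ reveals them only up to its first error in the chain, whose position we define as $n+1$ if there is no error. Unrevealed signs remain uniform, so each new policy advances the furthest first error by at most $2$ in expectation. Counting the returned policy, there are at most $N+1$ such policies. By Markov's inequality, all of them err somewhere in the chain with probability at least $1/2$. Fix a $y$ for which this remains true over the algorithm's randomness.

The competitor $v=ty$ lies in $\Theta$ and has $\frac\alpha2\|v\|^2=t/2$. Its loss is $1+t/2$ at state $0$, which is visited once, and at most $1-t/2$ elsewhere. Both parts have $T\ge8$, so
$$\epsilon(\pi_w)\le1-t/2+t/T\le1-3t/8.$$

A member of $\Pi$ that errs in the chain never reaches $\bot$. It visits each state where it is correct at most once, and it errs at every other step. In part (a) we have $T\ge2n$, so its surrogate loss is at least
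$$1-\frac1T\sum_j|\theta_j|+\frac\alpha2\|\theta\|^2\ge1-\frac n{2\alpha T^2}\ge1-\frac t8.$$
In part (b) we have $T\ge8n/t$, so $L(\pi_\theta)\ge1-n/T\ge1-t/8$. In both parts the excess is at least $t/4=\Delta$. The last inequality of (b) follows from $\epsilon(\pi_w)\le1$. ∎

By part (a), these algorithms need $\Omega(T)$ iterations to bring their own surrogate loss within $O(1/T)$ of the benchmark when the dimension is unrestricted. By part (b), the $\tilde O(\kappa/\nu)$ iterations of our deterministic decoder are optimal among them up to logarithms, for small $\nu$. None of them reaches factor one in a horizon-free number of iterations. Both parts hold for all weights, so reweighting DAgger's iterations does not by itself give our results.

## 6 FUTURE WORK

We have shown that DAgger's cost guarantee can be reached with a number of iterations that does not depend on the horizon and, under strong convexity, with a nearly optimal number of labels that does not depend on it either. The argument relies on the jump of the 0-1 loss, so it gives no improvement for regression losses on continuous actions. It would be useful to extend it to cost-to-go feedback, where the gaps between actions can be arbitrarily small. Other open questions are whether the logarithmic factors in Theorem 3.3 can be removed, and how the optimal number of iterations depends on $K$ when each iteration has a large sample. We have not optimized the constants of Section 4.4 or evaluated the method experimentally.
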